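# Complete necessary optimality conditions of any order using approximations: finiteness and a parity law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We call a necessary optimality condition complete if every approximation satisfying it is the approximation of some problem at one of its local solutions. We consider finite-dimensional vector optimization problems whose ordering cone is solid and whose cone and constraint sets are closed and semialgebraic. Without any constraint qualification, we prove that the complete condition of each order $k$ is a finite Boolean combination of polynomial inequalities. This holds for differentiable data whose derivative has an expansion of order $k-1$, in particular for twice Fréchet differentiable data at order two. It also holds for continuous data with approximations from any semialgebraic family of possibly unbounded sets. For continuous data with a Taylor expansion, $m\ge1$ equality constraints and a set constraint, we describe the complete condition explicitly. It can be computed in all dimensions if and only if $m=1$ or $m$ is even. For odd $m\ge3$, it is computable for constraint sets of dimension at most $2m-2$ and undecidable for constraint sets of dimension $2m-1$.

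**Key words.** Approximations, complete necessary conditions, weak efficiency, abnormal problems, Lipschitz stratifications, decidability

**Mathematics Subject Classification:** 90C29, 90C46, 49J52, 14P10, 03D35

## 1. Introduction and preliminaries

A necessary optimality condition is a test applied to a local approximation of a problem. Classically the approximation is a Taylor polynomial. For nonsmooth data it may consist of sets of linear and bilinear mappings, as proposed in [16, 1] and extended to multifunctions by Khanh and Tuan [17]. In either case there is a strongest test. It accepts an approximation exactly when some problem having this approximation has a local solution at the reference point. We call this test the *complete* necessary condition. Its definition quantifies over all remainders, that is, over a function space. So it is not clear that it can be expressed in finite terms.

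For a scalar problem with equality constraints and continuous data differentiable at the reference point, the multiplier rule of Halkin [14] is complete at order one. At order two the situation is much harder when the constraints degenerate. Avakov [4] used 2-regularity. Arutyunov [3] obtained index conditions whose gap is minimal for 2-normal constraints. Gfrerer [11] proved conditions that are best possible in a nondegenerate case and extended them to degenerate problems in [12]. Nonconvex constraint sets are treated in [13, 6]. To our knowledge, it has remained unknown whether such refinements can end in a finite criterion. This is a question of the type that Arnold called algebraic solvability of a local problem. For smooth germs he showed that the problem of an unconstrained minimum is algebraically solvable, while that of Lyapunov stability is not (see [2]).

In this paper we answer the question affirmatively, in every order, for two classes of data. Throughout, $S\subseteq\mathbb R^n$ and $K\subseteq\mathbb R^m$ are closed semialgebraic sets containing the origin, and $C\subsetneq\mathbb R^p$ is a closed convex semialgebraic cone with nonempty interior. We fix $c\in\operatorname{int}C$. For $F=(f,g):\mathbb R^n\to\mathbb R^p\times\mathbb R^m$ with $F(0)=0$ we consider

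$$\text{(P)}\qquad \min f(x),\ \text{ subject to } g(x)\in K,\ x\in S.$$

The origin is a *local weakly efficient solution*, written $0\in\mathrm{LWE(P)}$, if no feasible $x$ near $0$ satisfies $f(x)\in-\operatorname{int}C$. This format includes nonlinear, semidefinite and complementarity-constrained programs. Our results are as follows.

(a) For twice Fréchet differentiable $F$, the complete second-order condition is a finite Boolean combination of polynomial inequalities in $F'(0)$ and $F''(0)$. The same is true at order $k$ for differentiable $F$ whose derivative has an expansion of order $k-1$ (Theorem 3.1).

(b) For continuous $F$, the analogous statement holds for approximations in the sense of [16, 1, 17] and their higher-order versions, provided they range over a semialgebraic family. No compactness is needed (Theorem 3.2).

(c) For continuous $F$ with a Taylor expansion and $K=\{0\}$, the complete condition is an explicit extension property (Theorem 4.1). It can be computed in all dimensions exactly when $m=1$ or $m$ is even (Theorems 4.2 and 4.3).

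The proofs of (a) and (b) turn a remainder into a Lipschitz graph, using additional variables that measure its smallness. This graph is then transported by the Lipschitz isotopies of Mostowski and Parusiński [19, 21]. The closest finiteness theorem we know is that of Ruas and Valette [22] on bi-Lipschitz contact equivalence of mappings. Part (c) builds on Franek and Krčál [10]. They related zeros that survive perturbations of a fixed size to the extension problem, and deduced a parity law for such zeros from [8, 23].

Section 2 defines approximations of order $k$ and their admissibility. Section 3 contains the finiteness theorems, and Section 4 deals with computation.

Norms of vectors are Euclidean. For $\Gamma\subseteq\mathbb R^d\times\mathbb R^\nu$ we write $\Gamma_q=\{z\mid(q,z)\in\Gamma\}$. A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. We use freely quantifier elimination, cell decomposition and triangulation, all of which are effective [5, 7]. We also use two classical extension theorems.

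- (Tietze) A continuous mapping that is $O(\|x\|^\kappa)$, $\kappa>0$, on a relatively closed subset of a punctured ball extends continuously to the ball with the same property.
- (Borsuk) Let $N$ be closed in a compact metric space $M$. Any continuous extension $M\to\mathbb R^m\setminus\{0\}$ of the initial map of a homotopy $N\times[0,1]\to\mathbb R^m\setminus\{0\}$ is the initial map of an extension of that homotopy to $M\times[0,1]$.

**Lemma 1.1** (Lipschitz stratification [19, 21]; see [20] for the semialgebraic form). Let a compact semialgebraic set $Z$ and finitely many semialgebraic subsets of it be given. There are closed semialgebraic sets $\emptyset=Z^{-1}\subseteq Z^0\subseteq\dots\subseteq Z^{\dim Z}=Z$ with the following properties.

(i) Each $Z^i\setminus Z^{i-1}$ is empty or an $i$-dimensional $C^2$ submanifold. Its connected components are called strata, and each given subset is a union of strata.

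(ii) Every Lipschitz vector field on some $Z^i$ that is tangent to the strata extends to a Lipschitz vector field on $Z$ that is tangent to the strata.

**Lemma 1.2** (Hardt [15]; [7, Section 9.3]). Let $\mathcal N\subseteq\mathcal M\subseteq\mathbb R^d\times\mathbb R^n$ be semialgebraic. There is a finite partition of $\mathbb R^d$ into connected semialgebraic sets $P$ such that the part of $(\mathcal M,\mathcal N)$ over $P$ is semialgebraically homeomorphic, over $P$, to a product $P\times(M_P,N_P)$. The same holds over any real closed field, with semialgebraic connectedness.

**Lemma 1.3** ([8, 9, 23]; see [10, Section 2]). Let $\Sigma\subseteq\mathbb R^m$ be the boundary complex of $\operatorname{conv}\{\pm e_1,\dots,\pm e_m\}$. Consider the problem of deciding, for a finite simplicial pair $(M,N)$, whether a simplicial map $\varphi:N\to\Sigma$ extends continuously to $M$.

(i) It is decidable if $m=1$, or $m$ is even, or $\dim M\le2m-3$.

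(ii) For each odd $m\ge3$, it is undecidable for $\dim M=2m-2$.

## 2. Approximations of order $k$ and their admissibility

Fix $k\ge1$. Let $\mathcal J_k$ be the finite-dimensional space of *jets*, that is, of polynomial mappings $J=(\bar f,\bar g):\mathbb R^n\to\mathbb R^{p+m}$ of degree at most $k$ with $J(0)=0$.

**Definition 2.1**

(i) Let $A_j$, $1\le j\le k$, be nonempty sets of $j$-linear mappings from $(\mathbb R^n)^j$ to $\mathbb R^{p+m}$. Put $\mathcal A_j(x)=A_1(x)+A_2(x,x)+\dots+A_j(x,\dots,x)$. The tuple $\mathcal A=(A_1,\dots,A_k)$ is an *approximation of order $k$* of $F$ at $0$ if
$$\operatorname{dist}(F(x),\mathcal A_j(x))=o(\|x\|^j),\qquad j=1,\dots,k.$$
If $F$ is also continuous near $0$ and $F(0)=0$, we call $F$ a *c-realization* of $\mathcal A$. Jets correspond to singletons $A_j$, and the requirement then reads $F(x)-J(x)=o(\|x\|^k)$.

(ii) A *d-realization* of $J\in\mathcal J_k$ is a mapping $F$, differentiable near $0$, with $F(0)=0$ and $F'(x)-J'(x)=o(\|x\|^{k-1})$.

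(iii) An approximation or a jet is *c-admissible* (*d-admissible*, respectively) if $0\in\mathrm{LWE(P)}$ for at least one of its c-realizations (d-realizations, respectively).

For $k=1,2$, the approximations in (i) are those of [16, 1]. For $k=2$, the d-realizations of $J$ are precisely the mappings that are twice Fréchet differentiable at $0$ with Taylor polynomial $J$. Admissibility is the complete necessary condition for the corresponding class of data.

We will use the open semialgebraic set
$$\Omega=\{(x,y)\in\mathbb R^n\times\mathbb R^{p+m}\mid x\ne0,\ (x,y)\notin S\times(-C)\times K\}.$$

**Lemma 2.1.** In either class, admissibility is equivalent to the existence of a realization $F$ such that
$$(x,F(x))\in\Omega\quad\text{for all small }x\ne0.\tag{1}$$

**Proof.** Clearly (1) implies $0\in\mathrm{LWE(P)}$. Conversely, suppose $0\in\mathrm{LWE(P)}$ and replace $f$ by $f+\|x\|^{2k}c$. This gives another realization. It satisfies (1), because for $x\neq0$ the inclusion $f(x)+\|x\|^{2k}c\in-C$ forces $f(x)\in-\operatorname{int}C$. □

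**Remark 2.1**

(i) If no continuity is imposed, the values $F(x)$ can be chosen independently of each other. Admissibility then means that, for every $\varepsilon>0$ and all small $x\neq0$, some $y$ satisfies $(x,y)\in\Omega$ and $\operatorname{dist}(y,\mathcal A_j(x))<\varepsilon\|x\|^j$ for all $j$. This is an elementary condition, and for $K=\{0\}$, $m\ge1$, it always holds. The difficulty therefore comes from the regularity of the data.

(ii) Consider lower semicontinuous multifunctions $F$ with nonempty closed convex values and $0\in F(0)$. Use the strong approximations of [17], in which the estimates hold uniformly for $y\in F(x)$. Such an $F$ has a continuous selection vanishing at $0$ [18], and the selection inherits the approximation and weak efficiency. So the complete condition for this class is again c-admissibility.

The first example shows that the classical conditions for abnormal problems are not complete.

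**Example 2.1.** Let $x=(a,b)\in S=\mathbb R^3\times\mathbb R^3$, $C=\mathbb R_+$, $K=\{0\}\subseteq\mathbb R^3$, $k=2$, and
$$\bar f=-a_1-b_2,\qquad \bar g=a\times b.$$
The derivative of $\bar g$ has rank at most $2$ at each zero of $\bar g$. Every form $\langle\lambda,\bar g\rangle$, $\lambda\ne0$, has index $2<m$. Hence the rules of [4, 3] hold with a zero multiplier for the objective.

For $\theta\in[0,\pi]$ and $\alpha^2+\beta^2\le\frac14$, put $e=(\cos\theta,\sin\theta,0)$, $e'=(-\sin\theta,\cos\theta,0)$, $w=\alpha e'+\beta e_3$, and
$$a=e\cos\theta-w\sin\theta,\qquad b=e\sin\theta+w\cos\theta.$$
The parameters $(\pi,\alpha,\beta)$ and $(0,\alpha,-\beta)$ give the same point. So we have a mapping of a solid Klein bottle into $\mathbb R^6$, on which $\bar f=-1-\alpha<0$ and $\bar g=\alpha e_3-\beta e'$. On its boundary, $\bar g/\|\bar g\|$ takes the value $e_1$ exactly once, and regularly. This boundary map has odd degree. Hence, for every c-realization and all small $t$, the mapping $g(t\,\cdot)/t^2$ has a zero on the solid bottle, where $f(t\,\cdot)<0$. The jet is neither c-admissible nor d-admissible.

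The next example separates the two classes.

**Example 2.2.** Let $x=(r,z,w,y)\in\mathbb R\times\mathbb C^2\times\mathbb R$, $S=\{r\ge\|(z,w,y)\|\}$, $C=\mathbb R_+$, $K=\{0\}\subseteq\mathbb R^4$, $k=3$, and
$$\bar f=-r,\qquad\bar g=\big(r(|z|^2-|w|^2),\,z^2w,\,y\big).$$
The mapping $H(z,w)=(|z|^2-|w|^2,z^2w)$ vanishes only at $0$. On spheres about $0$ it represents twice a generator of $\pi_3(S^2)=\mathbb Z$.

For a d-realization, the contraction principle solves the last equation continuously for $y$ when $r>0$ is small and $\|(z,w)\|\le r/2$. After rescaling, the other equations are a small perturbation of $H=0$, so they have a solution. Thus the jet is not d-admissible.

On the other hand, $(H,y)$ represents zero in $\pi_4(S^3)=\mathbb Z/2$. So it agrees outside the unit ball with a continuous nowhere vanishing $H^*$. On $S\setminus\{0\}$ put
$$g=\operatorname{diag}(r^5,r^6,r^6,r^4)\,H^*(z/r^2,w/r^2,y/r^4).$$
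Then $g\ne0$ and $g-\bar g=O(\|x\|^4)$ there. By Tietze's theorem the jet is c-admissible. Note that, without the variable $y$ and the equation $y=0$, it would not be. For continuous data, even such a trivial equation cannot be added or removed freely.

## 3. Finiteness of the complete conditions

We call a homeomorphism $\Psi$ of $\mathbb R^\nu$ a *small deformation* if $\Psi(0)=0$ and both $\Psi-\mathrm{id}$ and $\Psi^{-1}-\mathrm{id}$ are $\frac1{10}$-Lipschitz. It *carries* $\Gamma$ to $\Gamma'$ if $z\in\Gamma\Leftrightarrow\Psi(z)\in\Gamma'$ for all $z$ near $0$. The next lemma is the isotopy theorem of [19, 21] in the form that we need.

**Lemma 3.1.** Let $\Gamma^1,\dots,\Gamma^l\subseteq\mathbb R^d\times\mathbb R^\nu$ be semialgebraic. There is a finite partition of $\mathbb R^d$ into connected semialgebraic sets with the following property. If $q$ lies in a piece and $q'$ lies in the same piece close enough to $q$, then one small deformation carries $\Gamma^j_q$ to $\Gamma^j_{q'}$ for all $j$.

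**Proof.** We prove the assertion for any semialgebraic parameter set $P$, by induction on $s=\dim P$. The case $s=0$ is trivial. The assertion is invariant under semialgebraic homeomorphisms of $P$, so by cell decomposition we may take $P=(0,1)^s$.

Apply Lemma 1.1 to $Z=[0,1]^s\times[-1,1]^\nu$, the sets $\Gamma^j\cap Z$ and $P\times\{0\}$. The projection $P_0$ of $Z^{s-1}$ to $\mathbb R^s$ is compact and has dimension less than $s$. The induction hypothesis applies to $P\cap P_0$. As the remaining pieces we take the components of $P\setminus P_0$.

Fix $q\in P\setminus P_0$. Near $(q,0)$, the set $Z^s$ is an $s$-manifold containing $P\times\{0\}$, and hence coincides with it. Cut off the coordinate fields $\partial/\partial q_i$ on $Z^s$ outside a small neighborhood of $(q,0)$, and extend them by Lemma 1.1(ii). Near $(q,0)$, the $\mathbb R^s$-components of the extended fields form a Lipschitz matrix close to the identity. Taking linear combinations with Lipschitz coefficients, we obtain Lipschitz fields
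$$\partial/\partial q_i+\xi_i,\qquad \xi_i(\cdot,0)=0,\qquad i=1,\dots,s.$$
They are tangent to the strata on a product $V\times B$ of small closed balls about $q$ and $0$, and the $\xi_i$ take values in $\mathbb R^\nu$. Extend $\xi_i$ to $V\times\mathbb R^\nu$ by composing with the metric projection onto $B$.

For $q'\in V$, let $\Psi$ be the time-one map of
$$\dot z=\sum_i(q_i'-q_i)\,\xi_i(q+\tau(q'-q),z),\qquad0\le\tau\le1.$$
The right-hand side is Lipschitz in $z$ with constant $O(\|q'-q\|)$ and vanishes at $z=0$. By Gronwall's inequality, $\Psi$ is a small deformation if $q'$ is close to $q$.

Trajectories starting near $0$ remain in the interior of $B$. By tangency and uniqueness of solutions, the set of times at which $(q+\tau(q'-q),z(\tau))$ belongs to a given stratum is open in $[0,1]$. These sets partition $[0,1]$, so the curve stays in one stratum. Therefore $\Psi$ carries $\Gamma^j_q$ to $\Gamma^j_{q'}$. □

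**Lemma 3.2.** Let $\Psi$ be a small deformation of $\mathbb R^a\times\mathbb R^b$.

(i) If $G:\mathbb R^a\to\mathbb R^b$ is 1-Lipschitz and $G(0)=0$, then $\Psi$ maps the graph of $G$ onto the graph of a 2-Lipschitz mapping $\tilde G:\mathbb R^a\to\mathbb R^b$ with $\tilde G(0)=0$.

(ii) If $\Psi$ carries a closed set $T\ni0$ to itself, then, for $z$ near $0$,
$$\tfrac12\operatorname{dist}(z,T)\le\operatorname{dist}(\Psi(z),T)\le2\operatorname{dist}(z,T).$$

**Proof.** (i) Write $\Psi(v,G(v))=(v+\alpha(v),G(v)+\beta(v))$. Both $\alpha$ and $\beta$ are $\frac15$-Lipschitz. So $\mathrm{id}+\alpha$ is a bijection of $\mathbb R^a$ with a $\frac54$-Lipschitz inverse. Take $\tilde G=(G+\beta)\circ(\mathrm{id}+\alpha)^{-1}$.

(ii) Both $\Psi$ and $\Psi^{-1}$ are 2-Lipschitz, and the points of $T$ nearest to a point close to $0$ are close to $0$. □

**Theorem 3.1** (Differentiable data). For every $k\ge1$, the set of d-admissible jets is a semialgebraic subset of $\mathcal J_k$. Each d-admissible jet has a d-realization with $0\in\mathrm{LWE(P)}$ that is $C^1$ near $0$ and $C^\infty$ away from $0$.

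**Proof.** *Step 1: reduction to Lipschitz remainders.* Call a mapping $\rho$ *flat* if $\rho(0)=0$ and its Lipschitz constant on $\{\|x\|\le t\}$ tends to $0$ with $t$. We claim that $J$ is d-admissible if and only if there is a flat $\rho$ with
$$(x,J(x)+\|x\|^{k-1}\rho(x))\in\Omega\quad\text{for all small }x\ne0.\tag{2}$$

If a d-realization $F$ satisfies (1), then $F-J=o(\|x\|^k)$ by the mean value inequality. Hence $\rho=(F-J)/\|x\|^{k-1}$ and its derivative tend to $0$, so $\rho$ is flat.

Conversely, let a flat $\rho$ satisfy (2). On a small punctured ball, take a smooth partition of unity $(\chi_j)$ with supports in the annuli $2^{-j-1}\le\|x\|\le2^{-j+1}$. Put $\rho^*=\sum\chi_j\rho_j$, where $\rho_j$ is a mollification of $\rho$. Since $\sum\chi_j'=0$, we have
$$(\rho^*)'=\sum\chi_j\rho_j'+\sum(\rho_j-\rho)\chi_j'.$$
If the mollification radii decrease fast enough, then $\rho^*(x)\to0$ and $(\rho^*)'(x)\to0$ as $x\to0$. As $\Omega$ is open, (2) also persists for $\rho^*$. Thus $F=J+\|x\|^{k-1}\rho^*$ is a d-realization satisfying (1), with the stated smoothness.

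*Step 2: a Lipschitz graph.* In the variables $(u,x,w)\in\mathbb R\times\mathbb R^n\times\mathbb R^{p+m}$, consider the semialgebraic family
$$\Gamma_J=\{(u,x,w)\mid u>0,\ x\ne0,\ (x,J(x)+u\|x\|^{k-2}w)\in\Omega\},\qquad J\in\mathcal J_k.$$
Let a flat $\rho$ satisfy (2). For small $t>0$, let $\omega(t)$ be $t$ plus the Lipschitz constant of $\rho$ on $\{\|x\|\le2t\}$, and put
$$\eta(t)=\int_0^{2t}\omega(\tau)^{1/3}\,d\tau.$$
The function $\eta$ is increasing and Lipschitz, $\eta(t)\ge t\,\omega(t)^{1/3}$, and both $\eta(t)/t$ and $\eta'(t)$ tend to $0$ as $t\to0^+$. Define
$$G(u,x)=\frac{\|x\|\,\rho(x)}{\max\{u,\eta(\|x\|)\}}\quad(x\ne0),\qquad G(u,0)=0.$$
Write $\omega=\omega(\|x\|)$. For small $x\neq0$, the denominator is 1-Lipschitz and at least $\|x\|\omega^{1/3}$. Also $\|\rho(x)\|\le\omega\|x\|$, and $\|\rho'(x)\|\le\omega$ almost everywhere. Therefore
$$\|G\|\le\|x\|\,\omega^{2/3},\qquad\|G'\|\le2\omega^{2/3}+\omega^{1/3}\quad\text{a.e.}$$
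So $G$ is 1-Lipschitz on $\mathbb R\times\{\|x\|\le t_0\}$ for some $t_0>0$. Extend it to $\mathbb R^{1+n}$ by composing with the metric projection. By (2), after decreasing $t_0$ if necessary,
$$(u,x,G(u,x))\in\Gamma_J\quad\text{whenever }0<\|x\|\le t_0,\ u\ge\eta(\|x\|).\tag{3}$$

*Step 3: transport.* Suppose that a small deformation $\Psi$ carries $\Gamma_J$ to $\Gamma_{\tilde J}$, and carries each of $\{u\le0\}$ and $\{x=0\}$ to itself. We show that $\tilde J$ is d-admissible if $J$ is.

Let $\tilde G$ be given by Lemma 3.2(i), and put $\tilde\eta(t)=2\eta(2t)$. For small $\tilde x\ne0$, set $\tilde u=\tilde\eta(\|\tilde x\|)$ and $\tilde z=(\tilde u,\tilde x,\tilde G(\tilde u,\tilde x))$. This point tends to $0$ with $\tilde x$. Its preimage under $\Psi$ has the form $(u,x,G(u,x))$, and Lemma 3.2(ii) gives
$$0<\|x\|\le2\|\tilde x\|,\qquad u\ge\tilde u/2=\eta(2\|\tilde x\|)\ge\eta(\|x\|).$$
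By (3), the preimage lies in $\Gamma_J$, so $\tilde z\in\Gamma_{\tilde J}$. This says that (2) holds for $\tilde J$ with
$$\tilde\rho(x)=a(\|x\|)\,\gamma(x),\qquad a(t)=\tilde\eta(t)/t,\qquad\gamma(x)=\tilde G(\tilde\eta(\|x\|),x).$$
Here $\gamma$ is Lipschitz and $\gamma(0)=0$. Moreover, $a(t)\to0$ and $ta'(t)=\tilde\eta'(t)-a(t)\to0$. By the product rule, $\tilde\rho$ is flat. Step 1 shows that $\tilde J$ is d-admissible.

*Step 4: conclusion.* Apply Lemma 3.1 to $(\Gamma_J)$ and the constant families $\{u\le0\}$ and $\{x=0\}$. The inverse of a small deformation is again one. So, by Step 3, d-admissibility is locally constant on each piece of the partition. The pieces are connected, and hence the d-admissible jets form a union of pieces. □

For $k=1$, the theorem covers $C^1$ data. For $k=2$, it says that, once $S$, $C$ and $K$ are fixed, the signs of finitely many polynomials in $F'(0)$ and $F''(0)$ decide whether any second-order test valid for twice Fréchet differentiable data can exclude optimality.

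We pass to general approximations. A family $\mathcal A(q)=(A_1(q),\dots,A_k(q))$, $q\in\mathbb R^d$, is called *semialgebraic* if every set $\{(q,L)\mid L\in A_j(q)\}$ is semialgebraic. Examples are jets, finite sets of bounded cardinality, balls, and polyhedra with a bounded number of facets.

**Theorem 3.2** (Continuous data). For every semialgebraic family $\mathcal A(q)$ of approximations of order $k$, the set of $q$ for which $\mathcal A(q)$ is c-admissible is semialgebraic.

**Proof.** For $x\ne0$ put
$$\Theta_q(x,y)=\max\Big\{\|y\|,\ \max_{1\le j\le k}\|x\|^{-j}\operatorname{dist}\big(y,\mathcal A(q)_j(x)\big)\Big\}.$$
This function is semialgebraic. It is upper semicontinuous in $(x,y)$, because each distance is an infimum of continuous functions. By Lemma 2.1, $\mathcal A(q)$ is c-admissible if and only if some continuous $F$ on a punctured ball satisfies
$$(x,F(x))\in\Omega,\qquad\Theta_q(x,F(x))\to0\quad\text{as }x\to0.\tag{4}$$
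In the variables $(u,\delta,x,w)$, consider the semialgebraic family
$$\Gamma_q=\{(u,\delta,x,w)\mid\delta>0,\ (x,w/\delta)\in\Omega,\ \Theta_q(x,w/\delta)<u\}.$$

Suppose that (4) holds. Choose a continuous nondecreasing function $\epsilon(t)\to0$ such that $\Theta_q(x,F(x))<\epsilon(\|x\|)\le\frac12$ for small $x\ne0$. The set $\{(x,y)\in\Omega\mid\Theta_q(x,y)<\epsilon(\|x\|)\}$ is open. We may therefore assume that $F$ is smooth on a neighborhood of $\{0<\|x\|\le t_0\}$, for some $t_0\le1$. Put
$$\sigma(t)=\int_0^t\Big(1+2\max_{\tau\le\|x\|\le t_0}\|F'(x)\|\Big)^{-1}d\tau.$$
Then $\sigma$ is increasing and 1-Lipschitz, and $\sigma(\|x\|)\|F'(x)\|\le\frac12$. Also $\|F\|\le\frac12$. Hence
$$G(u,\delta,x)=\max\{0,\min\{\delta,\sigma(\|x\|)\}\}\,F(x),\qquad G(u,\delta,0)=0,$$
is 1-Lipschitz for $\|x\|\le t_0$. Extend it by the metric projection. Its graph lies in $\Gamma_q$ over the region
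$$0<\|x\|\le t_0,\qquad u\ge\epsilon(\|x\|),\qquad0<\delta\le\sigma(\|x\|).\tag{5}$$

Let a small deformation $\Psi$ carry $\Gamma_q$ to $\Gamma_{q'}$, and carry each of $\{u\le0\}$, $\{\delta\le0\}$ and $\{x=0\}$ to itself. Let $\tilde G$ be given by Lemma 3.2(i). For small $\tilde x\ne0$ put
$$\tilde u=2\epsilon(2\|\tilde x\|),\qquad\tilde\delta=\tfrac12\sigma(\|\tilde x\|/2),\qquad\tilde F(\tilde x)=\tilde G(\tilde u,\tilde\delta,\tilde x)/\tilde\delta.$$
The point $(\tilde u,\tilde\delta,\tilde x,\tilde\delta\tilde F(\tilde x))$ tends to $0$ with $\tilde x$. By Lemma 3.2(ii), it is the image of a point of the graph of $G$ with
$$\tfrac12\|\tilde x\|\le\|x\|\le2\|\tilde x\|,\qquad u\ge\tilde u/2,\qquad0<\delta\le2\tilde\delta.$$
These inequalities imply (5). Consequently $(\tilde x,\tilde F(\tilde x))\in\Omega$ and $\Theta_{q'}(\tilde x,\tilde F(\tilde x))<\tilde u\to0$. Since $\tilde F$ is continuous on a punctured ball, $\mathcal A(q')$ is c-admissible. Lemma 3.1 now completes the proof, as in Step 4 above. □

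The conditions in [17] require asymptotic pointwise compactness of the approximations, which is automatic in our finite-dimensional setting. Theorem 3.2 likewise allows unbounded and nonclosed sets. It shows that, for continuous data and within each semialgebraic family, finitely many inequalities capture every necessary condition based on these approximations.

## 4. Computing the complete condition

The preceding proofs do not tell us which pieces of the partition are admissible. We now determine them for c-realizations of jets when $K=\{0\}\subseteq\mathbb R^m$, $m\ge1$. This case includes additional constraints $g_0(x)\in-C_0$, where $g_0(0)=0$ and $C_0$ is a cone of the same kind as $C$. Indeed, replacing $f$ by $(f,g_0)$ and $C$ by $C\times C_0$ leaves $\Omega$ unchanged, so Lemma 2.1 applies.

For $J=(\bar f,\bar g)\in\mathcal J_k$ and $\varepsilon,t>0$, define the compact sets
$$M(J,\varepsilon,t)=\{x\in S\mid\|x\|=t,\ \bar f(x)+\varepsilon t^kc\in-C,\ \|\bar g(x)\|\le\varepsilon t^k\},$$
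$$N(J,\varepsilon,t)=\{x\in M(J,\varepsilon,t)\mid\|\bar g(x)\|=\varepsilon t^k\}.$$
Let $W$ be the set of triples $(J,\varepsilon,t)$ for which the restriction of $\bar g$ to $N(J,\varepsilon,t)$ extends to a continuous mapping $M(J,\varepsilon,t)\to\mathbb R^m\setminus\{0\}$. The use of such an extension property comes from [10, Lemma 3.3]. Here the extensions must also be chosen coherently as both scales tend to zero.

**Theorem 4.1** (Complete necessary condition). Let $K=\{0\}$ and $m\ge1$. A jet $J$ is c-admissible if and only if
$$\exists\varepsilon_0>0,\ \forall\varepsilon\in(0,\varepsilon_0),\ \exists t_0>0,\ \forall t\in(0,t_0):\quad(J,\varepsilon,t)\in W.\tag{6}$$

**Proof.** *Necessity.* Let $(f,g)$ be a c-realization with $0\in\mathrm{LWE(P)}$, and fix $\varepsilon>0$. For small $t$ we have $f\in-\operatorname{int}C$ on $M(J,\varepsilon,t)$, so $g$ has no zero there. On $N(J,\varepsilon,t)$ we have $\|g-\bar g\|<\|\bar g\|$, so $g$ and $\bar g$ are homotopic there as mappings into $\mathbb R^m\setminus\{0\}$. Borsuk's theorem gives $(J,\varepsilon,t)\in W$.

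*Sufficiency.* Apply Lemma 1.2 to the family of pairs $(M,N)$ with parameters $(J,\varepsilon,t)$. Along a path in a piece $P$, the restrictions of $\bar g$ form a homotopy $N_P\times[0,1]\to\mathbb R^m\setminus\{0\}$. Connected semialgebraic sets are path connected. So, by Borsuk's theorem, $W$ is a union of pieces.

Fix $J$ satisfying (6). By cell decomposition of the $(\varepsilon,t)$-quadrant, one piece contains all $(J,\varepsilon,t)$ with $0<\varepsilon<\varepsilon_1$ and $0<t<\tau(\varepsilon)$, for some positive semialgebraic function $\tau$. By (6), this piece lies in $W$. There is an integer $\ell$ with $\varepsilon^\ell<\tau(\varepsilon)$ for small $\varepsilon$. Thus the piece contains the curve $(J,t^{1/\ell},t)$, $0<t\le t_1$, for some $t_1>0$. Put $\kappa=k+1/\ell$ and
$$D=\{x\in S\mid0<\|x\|\le t_1,\ \bar f(x)+\|x\|^\kappa c\in-C\},$$
$$M_*=\{x\in D\mid\|\bar g(x)\|\le\|x\|^\kappa\},\qquad N_*=\{x\in D\mid\|\bar g(x)\|=\|x\|^\kappa\}.$$

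The trivialization over the curve identifies $(M_*,N_*)$ with $(0,t_1]\times(M_P,N_P)$. Start with an extension at $t=t_1$, and apply Borsuk's theorem successively on the intervals $[2^{-j-1}t_1,2^{-j}t_1]$. We obtain a continuous $g:M_*\to\mathbb R^m\setminus\{0\}$ equal to $\bar g$ on $N_*$. Rescale it so that $\|g(x)\|=\|x\|^\kappa$, and set $g=\bar g$ on $D\setminus M_*$.

Then $g$ is continuous and nowhere zero on $D$, and $\|g-\bar g\|\le2\|x\|^\kappa$ there. Extend $g-\bar g$ by Tietze's theorem, and put $f=\bar f+\|x\|^\kappa c$. The pair $(f,g)$ is a c-realization of $J$. Every small $x\in S$ with $f(x)\in-\operatorname{int}C$ lies in $D$ and is therefore infeasible. □

For $m=1$, membership in $W$ says that no component of $M(J,\varepsilon,t)$ meets both levels $\bar g=\pm\varepsilon t^k$.

**Example 4.1.** Let $S=\mathbb R^2$, $C=\mathbb R_+$, $m=1$, $k=2$, $\bar f=-x_1$ and $\bar g=\alpha x_1^2+2\beta x_1x_2+\gamma x_2^2$. If $\bar g$ is semidefinite, one of the two levels is empty, so (6) holds. Otherwise $\bar g$ changes sign along a ray with $x_1>0$, and (6) fails. The complete condition is $\beta^2\le\alpha\gamma$.

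In the next two theorems, $S$ and $C$ are given by Boolean combinations of polynomial inequalities with integer coefficients.

**Theorem 4.2** (Computability). Let $K=\{0\}\subseteq\mathbb R^m$, $m\ge1$. Assume that $m=1$, or $m$ is even, or $\dim S\le2m-2$. There is an algorithm which, from $m$, $k$, $S$ and $C$, computes a Boolean combination of polynomial inequalities with integer coefficients defining the set of c-admissible jets.

**Proof.** Choose $c$ rational. We first compute the partition used in the proof of Theorem 4.1. By Lemma 1.2 over the field of real algebraic numbers, a partition and trivializations exist that are definable with integer coefficients. Whether given formulas define a partition and trivializations is a first-order statement about real closed fields, and so can be decided. An enumeration of formulas therefore finds them. Split the pieces into connected components, and choose an algebraic point in each component with $\varepsilon,t>0$.

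At such a point, triangulate the pair $(M,N)$. Subdivide until $\bar g$ maps the closed star in $N$ of each vertex of $N$ into one of the open half-spaces $\{\pm y_j>0\}$. This property can be tested, and it is eventually reached by compactness. Send the vertex to the corresponding $\pm e_j$.

No simplex receives two opposite vectors, so we obtain a simplicial map $\varphi:N\to\Sigma$. Since $\langle\varphi,\bar g\rangle>0$ on $N$, it is homotopic to $\bar g$ in $\mathbb R^m\setminus\{0\}$. Thus the piece lies in $W$ if and only if $\varphi$ extends to $M$.

If $m=1$ or $m$ is even, Lemma 1.3(i) decides this. If $\dim S\le2m-2$, then $\dim(S\cap\{\|x\|=t\})\le2m-3$ for all but finitely many $t>0$. Pieces with $\dim M>2m-3$ then have no influence on (6), and Lemma 1.3(i) applies to all the others. It remains to eliminate the quantifiers in (6). □

Both the parity restriction and the dimension bound are sharp.

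**Theorem 4.3** (Undecidability). Fix an odd $m\ge3$, and let $K=\{0\}\subseteq\mathbb R^m$ and $C=\mathbb R^p_+$. In each of the following cases, with $n$ part of the input, no algorithm decides whether a jet with rational coefficients is c-admissible.

(i) $k\ge1$ is fixed, $p=1$, and $S$ is a union of faces of $\mathbb R^n_+$ with $\dim S=2m-1$.

(ii) $k\ge3$ is fixed, $S=\mathbb R^n$, and $p$ is part of the input.

(iii) $k=6$, $S=\mathbb R^n$, and $p=1$.

**Proof.** Take an instance $(M,N,\varphi)$ of Lemma 1.3(ii), and subdivide it barycentrically. Then every simplex of $M$ with all its vertices in $N$ belongs to $N$. Also, any set of pairwise adjacent vertices spans a simplex. The map $\varphi$ remains linear on simplices, with rational values $\varphi_i$ at the vertices of $N$.

Realize $M$ in the standard simplex of $\mathbb R^n$, where $n$ is the number of vertices. Let $I$ be the vertex set of $N$, and let $E$ be the set of nonadjacent pairs of distinct vertices. Put
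$$s(x)=\sum_{i=1}^nx_i,\qquad\bar g(x)=s(x)^{k-1}\sum_{i\in I}x_i\varphi_i,\qquad S_0=\{x\ge0\mid x_ix_j=0\ \ \forall\{i,j\}\in E\}.$$
Then $S_0$ is the cone over $M$, and $\dim S_0=2m-1$. We need two facts.

(α) *If $g=\bar g+o(\|x\|^k)$ is continuous and has no zero on $tM$ for small $t>0$, then $\varphi$ extends to $M$.* Indeed, $g(t\,\cdot)/t^k\to\varphi$ uniformly on $N$, and Borsuk's theorem applies.

(β) *If $\varphi$ has an extension $\Phi:M\to\Sigma$, there is a continuous nowhere vanishing $g_0$ on $S_0\setminus\{0\}$ with $g_0-\bar g=O(\|x\|^{k+1})$.* For $x\in M$, let $x_I$ be obtained by setting the coordinates outside $I$ to zero, and put $a=s(x_I)$. For $t>0$ define
$$v=x_I+\max\{0,1-a/t\}(x-x_I),\qquad g_0(tx)=t^k\max\{a,t\}\,\Phi(v/s(v)).$$
Here $s(v)>0$ and $v/s(v)\in M$. If $a\ge t$, then $v/s(v)=x_I/a\in N$, so $g_0(tx)=\bar g(tx)$. If $a<t$, both $g_0(tx)$ and $\bar g(tx)$ are $O(t^{k+1})$. This proves (β).

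In each case we construct a jet that is c-admissible exactly when $\varphi$ extends.

(i) Take $S=S_0$ and $\bar f=-s$. Every c-realization has $f<0$ on $tM$ for small $t$. So admissibility gives an extension by (α). The converse follows from (β) and Tietze's theorem.

(ii) Let the components of $\bar f$ be
$$-s,\qquad-x_i-s^2\quad(1\le i\le n),\qquad x_ix_j-s^3\quad(\{i,j\}\in E).$$
On $tM$, $t\le1$, all of them are at most $-t^3$. Since $k\ge3$, every c-realization has $f\in-\operatorname{int}C$ on $tM$ for small $t$. So admissibility again gives an extension by (α).

Conversely, let $g_0$ be as in (β), and let $D$ be the set of small $x\ne0$ with $\bar f(x)\le0$. On $D$ we have $s>0$ and $\|x\|=O(s)$. Define
$$\pi(x)_i=\max\{0,x_i-s(x)^{3/2}\}.$$
The inequalities $x_ix_j\le s^3$ show that $\pi(x)\in S_0$. The inequalities $x_i\ge-s^2$ show that $\pi(x)-x=O(\|x\|^{3/2})$, and in particular $\pi(x)\ne0$. Hence $g=g_0\circ\pi$ is continuous and nowhere zero on $D$, and $g-\bar g=O(\|x\|^{k+1/2})$ there. After a Tietze extension, $(\bar f,g)$ is a c-realization with $0\in\mathrm{LWE(P)}$.

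(iii) Take $\bar g$ with exponent $k=3$, and substitute $x_i=y_i^2$ in
$$\Big(\sum_{\{i,j\}\in E}x_ix_j-s^3,\ \bar g\Big).$$
This gives a jet of order $6$ in $y$. At the points $y_i=\sqrt{tx_i}$, $x\in M$, its objective equals $-\|y\|^6$. So the argument of (α) shows that admissibility gives an extension. Conversely, if $y$ is small and this objective is negative, then $(y_i^2)_i\in D$. The mapping $g$ from (ii), composed with the substitution, then yields the required c-realization. □

In conclusion, for closed semialgebraic constraint sets and solid semialgebraic ordering cones, the strongest necessary condition of each order is a finite criterion in both classes considered. For continuous data and an odd number $m\ge3$ of equations, this criterion exists but cannot be computed uniformly. Our method transports Lipschitz graphs, so it does not give finiteness when the realizations are required to be $C^2$ or smoother. For odd $m\ge3$, Theorems 4.2 and 4.3 also leave open the computability of c-admissibility at order two without a set constraint, when $n\ge2m-1$.

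## References

[1] ALLALI, K., AMAHROQ, T. Second-order approximations and primal and dual necessary optimality conditions. *Optimization*, **40** (1997), 229-246.

[2] ARNOLD, V. I., IL'YASHENKO, Yu. S. Ordinary differential equations. *Dynamical Systems I*, Encyclopaedia of Mathematical Sciences 1, Springer, Berlin, 1988.

[3] ARUTYUNOV, A. V. Second-order conditions in extremal problems. The abnormal points. *Transactions of the American Mathematical Society*, **350** (1998), 4341-4365.

[4] AVAKOV, E. R. Extremum conditions for smooth problems with equality-type constraints. *USSR Computational Mathematics and Mathematical Physics*, **25** (1985), 24-32.

[5] BASU, S., POLLACK, R., ROY, M.-F. *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin, 2006.

[6] BENKO, M., GFRERER, H., YE, J. J., ZHANG, J., ZHOU, J. Second-order optimality conditions for general nonconvex optimization problems and variational analysis of disjunctive systems. arXiv:2203.10015.

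[7] BOCHNAK, J., COSTE, M., ROY, M.-F. *Real Algebraic Geometry*, Springer, Berlin, 1998.

[8] ČADEK, M., KRČÁL, M., MATOUŠEK, J., VOKŘÍNEK, L., WAGNER, U. Extendability of continuous maps is undecidable. *Discrete and Computational Geometry*, **51** (2014), 24-66.

[9] ČADEK, M., KRČÁL, M., MATOUŠEK, J., VOKŘÍNEK, L., WAGNER, U. Polynomial-time computation of homotopy groups and Postnikov systems in fixed dimension. *SIAM Journal on Computing*, **43** (2014), 1728-1780.

[10] FRANEK, P., KRČÁL, M. Robust satisfiability of systems of equations. *Journal of the ACM*, **62** (2015); arXiv:1402.0858.

[11] GFRERER, H. Second-order optimality conditions for scalar and vector optimization problems in Banach spaces. *SIAM Journal on Control and Optimization*, **45** (2006), 972-997.

[12] GFRERER, H. Second-order necessary conditions for nonlinear optimization problems with abstract constraints: the degenerate case. *SIAM Journal on Optimization*, **18** (2007), 589-612.

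[13] GFRERER, H., YE, J. J., ZHOU, J. Second-order optimality conditions for non-convex set-constrained optimization problems. arXiv:1911.04076.

[14] HALKIN, H. Implicit functions and optimization problems without continuous differentiability of the data. *SIAM Journal on Control*, **12** (1974), 229-236.

[15] HARDT, R. M. Semi-algebraic local-triviality in semi-algebraic mappings. *American Journal of Mathematics*, **102** (1980), 291-302.

[16] JOURANI, A., THIBAULT, L. Approximations and metric regularity in mathematical programming in Banach spaces. *Mathematics of Operations Research*, **18** (1993), 390-400.

[17] KHANH, P. Q., TUAN, N. D. Optimality conditions without continuity in multivalued optimization using approximations as generalized derivatives. *Topics in Nonconvex Optimization* (Mishra, S. K. ed.), Springer, New York, 2011.

[18] MICHAEL, E. Continuous selections. I. *Annals of Mathematics*, **63** (1956), 361-382.

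[19] MOSTOWSKI, T. Lipschitz equisingularity. *Dissertationes Mathematicae*, **243** (1985).

[20] NGUYEN, N., VALETTE, G. Lipschitz stratifications in o-minimal structures. *Annales Scientifiques de l'École Normale Supérieure*, **49** (2016), 399-421.

[21] PARUSIŃSKI, A. Lipschitz stratification of subanalytic sets. *Annales Scientifiques de l'École Normale Supérieure*, **27** (1994), 661-696.

[22] RUAS, M. A. S., VALETTE, G. $C^0$ and bi-Lipschitz $\mathcal K$-equivalence of mappings. *Mathematische Zeitschrift*, **269** (2011), 293-308.

[23] VOKŘÍNEK, L. Decidability of the extension problem for maps into odd-dimensional spheres. *Discrete and Computational Geometry*, **57** (2017), 1-11.
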